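# Wireless Decentralized Federated Learning via Nested Localization and Pipelined Averaging: The Exact Cost of Infrequent Inter-Cluster Exchange

Claude

*Autonomous unpublished manuscript*

***Abstract*—In clustered decentralized federated learning (DFL), devices send gradients over the air to cluster heads, which communicate over backhaul links once every $H$ iterations. For smooth, $\mu$-strongly convex losses, Zheng, Liu and Zhang bound the mean-squared error after $t$ iterations by essentially $4V/(\mu^2t)+\mathcal O(H^2\log t/t^2)$, where $V$ is the aggregate noise level. We determine the smallest worst-case error that any processing at the heads can achieve. In fixed dimension $d$, on a backhaul graph of diameter $\Delta$, it is $V/\big(\mu^2(t-t_H+\mathcal O(H))\big)$ after an initial period $t_H\approx\Delta H\log\log H/\log(1+2/d)$. Thus the constant 4 becomes 1, the remainder becomes $\mathcal O(H\log\log H/t^2)$, and the $\mathcal O(1/t)$ rate survives up to a sharp threshold $H\asymp t/\log\log t$. With an extra remainder of order $\log t/t^2$, the result also holds on average over Rayleigh fading, where the earlier bound has infinite mean.**

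## I. Introduction

Decentralized federated learning (DFL) trains a common model on a wireless network that has no server. Zheng, Liu and Zhang [1] recently proposed a two-tier architecture for this task. Each cluster of devices sums its gradients at a head by over-the-air (OTA) computation, and neighboring heads average their models over reliable links every $H$ iterations. Their main theorem gives an $\mathcal O(1/t)$ mean-squared error (MSE) when $H=\mathcal O(\sqrt{t/\log t})$.

A large literature studies how rarely nodes may communicate. For gossip with local steps on heterogeneous data, the analysis of [2] also has a remainder of order $H^2/t^2$, up to logarithms, and [3] sharpens the dependence on the topology. Mini-batch and accelerated methods [4], [5] need fewer exchanges and allow $H$ up to order $t/\log t$. Logarithmically many exchanges are necessary for span-type algorithms in sufficiently high dimension [6], [7]. Over fading channels, an $\mathcal O(1/t)$ rate has been obtained by silencing weak links [8].

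Three questions remain for a model of given size: (*a*) what is the best leading constant, (*b*) how much error does the interval $H$ force on an arbitrary protocol, and (*c*) which features of the clustering and of the backhaul graph determine these quantities?

We answer all three while keeping the devices, the OTA transceiver and the exchange times of [1]. Our protocol first localizes the optimum in a sequence of nested balls and then averages gradients in a pipeline. A converse for all protocols shows that its MSE is optimal, including the leading constant and the coefficient of $H\log\log H$. The protocol sends a few long backhaul messages, but only $\mathcal O(H^\varepsilon+\log t)$ vectors per link in total, for any fixed $\varepsilon>0$. We also give a dimension-free variant that sends one vector per exchange.

The closest earlier work is that of Duchi, Ruan and Yun [9]. They show that about $d\log\log n$ batches of $n$ non-adaptive queries to a single function nearly recover the sequential rate, and they prove lower bounds using nested packings. We take the nested geometry and the doubly logarithmic scale from them. Their lower bounds do not apply here, because a head queries adaptively between exchanges, and their rates do not determine constants. Our converse splits each successive location of the optimum between two distant heads. This borrows the use of distant nodes from [7] and the idea of pointer chasing from communication complexity [10].

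## II. System Model and Preliminaries

Device $n$ holds a dataset $\mathcal D_n$ and a loss $f_n:\mathbb R^d\to\mathbb R$. The devices form $K\ge2$ clusters $\mathcal C_k$ with heads $v_k$. Let $D_k=\sum_{n\in\mathcal C_k}|\mathcal D_n|$, $D=\sum_kD_k$ and $p_k=D_k/D$. We seek the minimizer $x^*$ of

$$
f=\sum_{k=1}^Kp_kF_k,\qquad F_k=\sum_{n\in\mathcal C_k}\frac{|\mathcal D_n|}{D_k}f_n .
$$

The heads are joined by a connected backhaul graph $\mathcal H$ of hop diameter $\Delta$. We write $B(c,r)$ for a closed Euclidean ball.

### A. Preliminaries on Clustered DFL

In [1], each head runs stochastic gradient descent with stepsize $2/(\mu(t+a))$, where $a=\Omega(H)$, and gossips every $H$ iterations. Let $\sigma_n^2$ be the mini-batch variance of device $n$. Let $\zeta_k^2$ be the OTA aggregation MSE of cluster $k$ for given channel state information (CSI). Put $\bar\sigma_k^2=\sum_{n\in\mathcal C_k}|\mathcal D_n|^2\sigma_n^2/D_k^2$. Assuming bounded gradients, [1, Theorem 1] states that the network-wide average model satisfies

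$$
\mathbb E\|\bar x^{(t)}-x^*\|^2\le\frac{4t\sum_kp_k^2(\bar\sigma_k^2+\zeta_k^2)}{\mu^2(t+a-2)^2}+\frac{a^2\|x^{(0)}-x^*\|^2}{(t+a-2)^2}+\mathcal O\Big(H^2\frac{\log t}{t^2}\Big).\tag{1}
$$

### B. Communication Model

In iteration $s=1,\dots,t$, head $k$ broadcasts a *query* $x_k^{(s)}$ to its cluster and receives the OTA aggregate

$$
\hat g_k^{(s)}=\nabla F_k(x_k^{(s)})+\xi_k^{(s)} .
$$

It also learns from the CSI a level $S_k^{(s)}>0$ that bounds the noise variance, as specified in Assumption 2 below. Two cases are of interest.

- **Given CSI:** As in (1), $S_k^{(s)}=\bar\sigma_k^2+\zeta_k^2$ is deterministic.
- **Rayleigh fading:** The channels $h_{nv_k}^{(s)}\sim\mathcal{CN}(0,\alpha_{nv_k})$ are independent. Channel inversion gives, for a constant $\nu>0$ (cf. [1, Eq. (14)]),

$$
S_k^{(s)}=\bar\sigma_k^2+\frac{\nu}{p_k^2X_k^{(s)}},\qquad X_k^{(s)}=\min_{n\in\mathcal C_k}\frac{|h_{nv_k}^{(s)}|^2}{|\mathcal D_n|^2}.\tag{2}
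$$

In (2), $X_k^{(s)}$ is exponential with rate $\Lambda_k=\sum_{n\in\mathcal C_k}|\mathcal D_n|^2/\alpha_{nv_k}$.

Neighboring heads exchange noiseless messages after iterations $H,2H,\dots$. A *protocol* is any rule by which each head chooses its queries and messages from its past aggregates, past CSI, received messages and shared randomness.

### C. Challenges in Inter-Cluster Aggregation

- **Deep fades:** In (2), $\mathbb E[1/X_k^{(s)}]=\infty$. The right side of (1) therefore has infinite mean over the fading.
- **Heterogeneous clusters:** Between exchanges, a head learns only about its own loss. It cannot tell where the gradients of the different clusters cancel.
- **Backhaul delay:** Information needs up to $\Delta$ exchanges to cross $\mathcal H$. Waiting for it after every update wastes samples.

## III. DFL via Nested Localization and Pipelined Averaging

The heads know $t$, the noise statistics, the smoothness and strong convexity constants $L>\mu$, and a radius $R>0$ with $x^*\in\mathcal X=B(x^{(0)},R)$. Fix $\varepsilon\in(0,1)$ and write

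$$
\kappa=L/\mu,\qquad b=1+2/d,\qquad \ell_H=\log(H+2).
$$

All heads always issue the same query. When they hold it fixed over a block of iterations, head $k$ forms the inverse-variance weighted mean

$$
\bar g_k=\frac{\sum_s\hat g_k^{(s)}/S_k^{(s)}}{\sum_s1/S_k^{(s)}}.\tag{3}
$$

### A. Nested Localization

Let $A\ge R$ and $A_1\ge3R^2$ be constants, chosen in Lemma 2. Define

$$
\lambda_0=1,\qquad\lambda_{i+1}=\lambda_i+\frac{\min\{2\lambda_i,\varepsilon\ell_H\}}{d},\qquad r_i=\frac{Ab^ie^{\lambda_i}}{\sqrt H},\tag{4}
$$

and let $M$ be the least $i\ge0$ with $r_i\ge R$. Starting from $c=x^{(0)}$, the heads run stages $i=M-1,\dots,0$. Each stage lasts $\Delta H$ iterations and has two steps.

**Intra-cluster measurement.** The heads use a common rule to pick a maximal $r_i/(2\kappa)$-separated subset $\mathcal Z_i$ of $\mathcal X\cap B(c,r_{i+1})$. They query each $z\in\mathcal Z_i$ for $q_i=\lceil16b^i\rceil$ blocks of length $\lceil A_1/r_i^2\rceil$. Head $k$ records the coordinatewise median $\tilde g_k(z)$ of its $q_i$ estimates (3), which is the median-of-means method [11]. Lemma 2 shows that these queries fit in the first $H$ iterations of the stage.

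**Inter-cluster selection.** The tables $\tilde g_k$ are flooded during the $\Delta$ exchanges of the stage. Every head then replaces $c$ by the same minimizer of $\|\sum_kp_k\tilde g_k(z)\|$ over $\mathcal Z_i$.

### B. Pipelined Averaging

The remaining $T=t-M\Delta H$ iterations run a form of dual averaging [12] with delayed gradients [13]. Set $\tau=3\Delta H$, $W_{-1}=W_0=2\kappa\tau$ and $y_{-1}=y_0=c$. Batch $j\ge1$ queries $y_{j-2}$ for

$$
n_j=\tau\lfloor W_{j-2}/(2\kappa\tau)\rfloor
$$

iterations. Its estimates (3) are flooded while the next batch runs. With $g_j=\sum_kp_k\bar g_k$, every head computes

$$
W_j=W_{j-1}+n_j,\qquad W_jy_j=W_{j-1}y_{j-1}+n_j\big(y_{j-2}-g_j/\mu\big).\tag{5}
$$

The last batch, numbered $J$, is shortened so that $\sum_jn_j=T':=\tau(\lfloor T/\tau\rfloor-1)_+$. If $T'=0$, then $J=0$. Every batch lasts at least $\tau$ iterations, so each query is available in time. At least $\tau$ iterations remain after the last batch for the final flood.

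> **Algorithm 1: The proposed DFL protocol.**
> 1. Set $c=x^{(0)}$ and compute the radii (4).
> 2. For $i=M-1,\dots,0$: measure the gradients on $\mathcal Z_i$, flood the tables, and update $c$.
> 3. For $j=1,\dots,J$: query $y_{j-2}$, flood the estimates (3), and apply (5) when they arrive.
> 4. Broadcast $\hat x=y_J$ to all devices.

## IV. Performance Analysis and System Optimization

### A. Learning Convergence Analysis

We work under two assumptions.

**Assumption 1.** Every $f_n$ is $L$-smooth and $\mu$-strongly convex, with $L>\mu>0$, and $\|x^{(0)}-x^*\|\le R$.

**Assumption 2.** The vectors $(S_k^{(s)})_k$ are i.i.d. over $s$, and future levels are independent of the history. They satisfy $\mathbb E[S_k^{-4}]<\infty$ and $\sup_{y>0}y\,\mathbb P(S_k\ge y)<\infty$. Given the history before iteration $s$ and the whole sequence of levels, the errors $\xi_k^{(s)}$ have mean zero, are uncorrelated across $k$, and have second moments at most

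$$
S_k^{(s)}\max_l\psi(x_l^{(s)}),\qquad\psi(x)=\max\Big\{1,\frac{\|x-x^*\|^2}{4R^2}\Big\}.\tag{6}
$$

The levels in both cases of Section II-B meet these moment conditions. The factor $\psi$ replaces the bounded-gradient assumption of [1]. The OTA noise variance scales with the second moment of the transmitted gradients. By smoothness, that moment is at most $G^2\psi(x)$, where $G^2=\max_n[\sigma_n^2+(\|\nabla f_n(x^*)\|+2LR)^2]$.

Define

$$
I_k=\mathbb E\Big[\frac1{S_k}\Big],\qquad V=\sum_{k=1}^K\frac{p_k^2}{I_k},\qquad t_H=\Delta H\,\frac{\log\log(H+2)}{\log(1+2/d)}.
$$

For given CSI, $V=\sum_kp_k^2(\bar\sigma_k^2+\zeta_k^2)$ is the quantity in (1).

Below, $C$ denotes constants that may change from line to line. They depend only on $d,\mu,L,R,\varepsilon$, the network and the law of the levels. They never depend on $t$, $H$ or the losses.

**Theorem 1 (Achievability).** *Under Assumptions 1 and 2, for all $H\ge1$ and $t\ge t_H+CH$, the model that Algorithm 1 delivers to every device satisfies*

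$$
\mathbb E\|\hat x-x^*\|^2\le\frac{V}{\mu^2(t-t_H)}+C\,\frac{H+\log t}{(t-t_H)^2}.\tag{7}
$$

*The expectation includes the fading. Each backhaul link carries at most $C(H^\varepsilon+\log t)$ vectors in total. If the levels are deterministic and (6) holds with $\psi\equiv1$, as in [1], then the term $\log t$ in (7) can be deleted.*

**Theorem 2 (Converse).** *Fix $t,H\ge1$, a protocol with messages of any size, and an estimator $\hat x$ that may use the final data of all heads. There are losses and Gaussian errors satisfying Assumptions 1 and 2, even with $\psi\equiv1$, for which*

$$
\mathbb E\|\hat x-x^*\|^2\ge\frac{V}{\mu^2\big((t-t_H)_++CH\big)}.\tag{8}
$$

Let $\mathcal E^*(t,H)$ be the infimum over protocols of the worst-case MSE under the two assumptions, for a fixed law of the levels. Expanding (7) and (8) gives the following.

**Corollary 1.** *Let $t\to\infty$ with $H=o(t)$ and $t_H/t\to\theta\in[0,\infty]$. Then*

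$$
t\,\mathcal E^*(t,H)\to\begin{cases}\dfrac{V}{\mu^2(1-\theta)},&\theta<1,\\[2mm]\infty,&\theta\ge1.\end{cases}
$$

*If $\theta=0$ and $H\ge\log t$, then*

$$
\mathcal E^*(t,H)=\frac{V}{\mu^2t}+(1+o(1))\,\frac{V\Delta}{\mu^2\log(1+2/d)}\cdot\frac{H\log\log H}{t^2}.\tag{9}
$$

The bound (1) guarantees an $\mathcal O(1/t)$ rate only with at least order $\sqrt{t\log t}$ exchanges. Corollary 1 places the true threshold at $\Delta\log\log t/\log(1+2/d)$ exchanges. For $\varepsilon<1/2$, Algorithm 1 also needs asymptotically less backhaul traffic to guarantee this rate.

These are fixed-dimension results. The tables $\mathcal Z_i$ and our constants grow exponentially with $d$, so nested localization is not practical for large models. For such models, the following variant improves (1) with the message format of [1].

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $\mathcal H$ be a tree, as in [1]. There is a protocol that sends at most one vector per link direction per exchange and achieves*

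$$
\mathbb E\|\hat x-x^*\|^2\le\frac{V}{\mu^2t}+C\,\frac{H\log(H+2)+\log t}{t^2}
$$

*for $t\ge CH\log(H+2)$. Here $C$ does not depend on $d$.*

### B. Device Clustering and Link Optimization

Equation (9) identifies what the network design should minimize.

- **Cluster formation.** The leading term depends on the clustering only through $V$. Under (2) with full-batch gradients, $\bar\sigma_k=0$ and $I_k=p_k^2/(\nu\Lambda_k)$. Hence
$$
V=\nu\sum_{k=1}^K\sum_{n\in\mathcal C_k}\frac{|\mathcal D_n|^2}{\alpha_{nv_k}}.
$$
The double sum was proposed as a surrogate objective in [1, Eq. (15)]. In this case it is, up to the factor $\nu/\mu^2$, the exact minimax constant.
- **Link construction.** The second term depends on $\mathcal H$ only through its hop diameter. For large $H$ and a fixed clustering, spare budget should therefore be spent on reducing $\Delta$. A minimum spanning tree can have $\Delta=K-1$.

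## V. Proofs

### A. Proof of Theorem 1

**Lemma 1.** *Suppose all heads query a point $x$, determined beforehand, for $n\ge3$ iterations. Given the preceding history, the errors $\bar g_k-\nabla F_k(x)$ have mean zero, are uncorrelated across $k$, and have second moments at most*

$$
\frac{\psi(x)}{nI_k}\Big(1+\frac Cn\Big).
$$

*For deterministic levels, the term $C/n$ is absent.*

*Proof.* Let $U=\sum_s1/S_k^{(s)}$ over the block. Given the levels, the errors $\xi_k^{(s)}$ are martingale differences that are uncorrelated across $k$. This gives the first two claims and the second-moment bound $\psi(x)/U$. Since $\mathbb EU=nI_k$,

$$
\mathbb E\frac1U=\frac1{nI_k}+\frac1{(nI_k)^2}\,\mathbb E\frac{(U-nI_k)^2}{U}.
$$

Independence gives $\mathbb E(U-nI_k)^4\le Cn^2$. For $n=3$, we have $\mathbb P(U\le y)\le Cy^3$, so $\mathbb EU^{-2}<\infty$. For larger $n$, $U/n$ is the average of all three-term means, and Jensen's inequality gives $\mathbb EU^{-2}\le C/n^2$. By Cauchy–Schwarz, the last expectation in the display is at most $C$. It vanishes for deterministic levels. ∎

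**Lemma 2.** *For suitable constants $A_1$ and $A$, each localization stage needs at most $H$ queries. Moreover,*

$$
M\le\log_b\ell_H+C,\qquad\sum_{i<M}|\mathcal Z_i|\le CH^\varepsilon,
$$

*and the final center satisfies $\mathbb E\|c-x^*\|^2\le C/H$.*

*Proof.* **Number of stages.** For $i<M$ we have $r_i<R\le A$, and hence $\lambda_i<\ell_H/2$. Each step of (4) either multiplies $\lambda_i$ by $b$ or adds $\varepsilon\ell_H/d$. There are at most $\log_b\ell_H+1$ steps of the first kind and at most $d/(2\varepsilon)+1$ of the second.

**Table sizes.** A volume comparison gives

$$
|\mathcal Z_i|\le(1+4\kappa r_{i+1}/r_i)^d\le C\min\{e^{2\lambda_i},(H+2)^\varepsilon\},\tag{10}
$$

with $C$ independent of $A$. In a step of the first kind, $2\lambda_i\le\varepsilon\ell_H$, and $2\lambda_i$ increases by at least $4/d$. These steps therefore contribute at most a geometric sum of order $H^\varepsilon$. The boundedly many other steps contribute $\mathcal O(H^\varepsilon)$ as well.

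**Accuracy of the tables.** On $\mathcal X$ we have $\psi=1$, and every block has length at least 3. Call a block bad for head $k$ if its estimate has error larger than $\mu r_i/(4\sqrt d)$. By Lemma 1 and Chebyshev's inequality, we can choose $A_1$, independently of $A$, so that each block is bad with conditional probability at most $1/16$.

The probability that at least half of the $q_i$ blocks at a point are bad is then at most $2^{q_i}16^{-q_i/2}=2^{-q_i}$. Otherwise the coordinatewise median satisfies

$$
\|\tilde g_k(z)-\nabla F_k(z)\|\le\mu r_i/4.\tag{11}
$$

Say that stage $i$ fails if (11) is violated for some $k$ and $z$. Since $\lambda_i\le b^i$ and $2^{-16}\le e^{-11}$, (10) shows that this has probability at most $Ce^{-9b^i}$.

**Number of queries.** Stage $i$ uses at most

$$
Ce^{2\lambda_i}\cdot b^i\cdot\frac{H}{A^2b^{2i}e^{2\lambda_i}}\le\frac{CH}{A^2}
$$

queries, with $C$ independent of $A$. We choose $A$ so that this is at most $H$.

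**Final error.** Suppose that $\|c-x^*\|\le r_{i+1}$ before stage $i$, which holds for $i=M-1$. By maximality, some $z\in\mathcal Z_i$ is within $r_i/(2\kappa)$ of $x^*$, so $\|\nabla f(z)\|\le\mu r_i/2$. If the stage does not fail, the new center $c'$ satisfies $\|\nabla f(c')\|\le\mu r_i$ by (11). Strong convexity gives $\|c'-x^*\|\le r_i$.

If no stage fails, the final error is therefore at most $r_0$. If stage $i$ is the first to fail, it is at most $r_{i+1}+\sum_{l\le i}r_{l+1}\le Cr_{i+1}$, because stage $l$ moves the center by at most $r_{l+1}$. Using $b\le3$ and $b^i\le e^{b^i}$, we get $r_{i+1}^2\le Ce^{8b^i}/H$. Thus

$$
\mathbb E\|c-x^*\|^2\le r_0^2+\frac CH\sum_{i\ge0}e^{-b^i}\le\frac CH.\qquad∎
$$

**Lemma 3.** *Suppose that pipelined averaging starts from a point with $\mathbb E\|c-x^*\|^2\le C/H$ and runs for $1\le T\le t$ iterations. Then $J\le C(1+\log t)$ and*

$$
\mathbb E\|y_J-x^*\|^2\le\frac{V}{\mu^2T}+C\,\frac{H+\log t}{T^2}.
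$$

*The term $\log t$ in the error bound is absent for deterministic levels and $\psi\equiv1$.*

*Proof.* Every batch has $n_j\le W_{j-2}/(2\kappa)$. Every batch except the last also has $n_j\ge W_{j-2}/(4\kappa)$, so that $W_j\ge(1+\frac1{4\kappa})W_{j-2}$. This proves the bound on $J$ and shows that $\sum_{j\le J}1/W_{j-2}\le C$.

Define

$$
Z_j=W_j(y_j-x^*),\qquad u_j=\frac{\nabla f(y_{j-2})}{\mu}-(y_{j-2}-x^*),\qquad e_j=\frac{g_j-\nabla f(y_{j-2})}{\mu}.
$$

Set $n_0=0$, $u_0=e_0=0$ and $E_j=\mathbb E\|Z_j\|^2$. Then (5) reads $Z_j=Z_{j-1}-n_j(u_j+e_j)$, and Lemma 1 gives

$$
E_j=E_{j-1}-2n_j\mathbb E\langle Z_{j-1},u_j\rangle+n_j^2\mathbb E\|u_j\|^2+n_j^2\mathbb E\|e_j\|^2.\tag{12}
$$

The function $f-\frac\mu2\|\cdot-x^*\|^2$ is convex and $L$-smooth, and its gradient vanishes at $x^*$. Cocoercivity of this gradient yields

$$
\langle Z_{j-2},u_j\rangle\ge W_{j-2}\|u_j\|^2/\kappa.
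$$

The vector $u_j$ is determined by the data collected before batch $j-1$, so $\mathbb E\langle e_{j-1},u_j\rangle=0$. Substituting $Z_{j-1}=Z_{j-2}-n_{j-1}(u_{j-1}+e_{j-1})$, we obtain

$$
-2n_j\mathbb E\langle Z_{j-1},u_j\rangle\le\Big(n_j^2-\frac{2n_jW_{j-2}}{\kappa}\Big)\mathbb E\|u_j\|^2+n_{j-1}^2\mathbb E\|u_{j-1}\|^2.
$$

Now sum (12). The total coefficient of each $\mathbb E\|u_i\|^2$ is at most $3n_i^2-2n_iW_{i-2}/\kappa\le0$. Lemma 1 therefore gives, for every $j\le J$,

$$
E_j\le E_0+\frac V{\mu^2}\sum_{i=1}^j(n_i+C)\Big(1+\frac{E_{i-2}}{4R^2W_{i-2}^2}\Big).\tag{13}
$$

Here $E_{-1}=E_0\le CH\le CW_0$. Since $3\le n_i\le W_{i-2}$, (13) implies

$$
E_j\le CW_j+C\sum_{i=1}^j\frac{E_{i-2}}{W_{i-2}}.
$$

The discrete Gronwall inequality and $\sum_i1/W_{i-2}\le C$ give $E_j\le CW_j$. Inserting this into (13) yields

$$
E_J\le CH+\frac{VT'}{\mu^2}+CJ.
$$

For deterministic levels and $\psi\equiv1$, the summands in (13) can be replaced by $n_i$, and the term $CJ$ does not arise. Finally, $T-2\tau\le T'\le T$, so $W_J=2\kappa\tau+T'\ge T$. Dividing by $W_J^2$ proves the lemma. ∎

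By Lemma 2, $T=t-M\Delta H\ge t-t_H-C'H$ for a constant $C'$. If $t-t_H\ge2C'H$, then $T\ge(t-t_H)/2$ and

$$
\frac1T\le\frac1{t-t_H}+\frac{2C'H}{(t-t_H)^2}.
$$

Lemma 3 now gives (7). Each head originates $\sum_i|\mathcal Z_i|+J$ vectors, and each vector crosses a link at most once in each direction. This gives the traffic bound and proves Theorem 1. ∎

### B. Proof of Proposition 1

Pipelined averaging needs only the sum $\sum_kp_k\bar g_k$. On a tree, head $k$ sends each neighbor $p_k\bar g_k$ plus the partial sums from its other neighbors, once these have arrived, as in [14]. Every head then has the full sum within $\Delta$ exchanges, using one vector per link direction.

Replace localization by $\lceil\kappa\ell_H\rceil$ steps $c\leftarrow c-\sum_kp_k\bar g_k/L$. Each step spends $\tau$ iterations on measurement and $\tau$ on relaying. By Lemma 1, it maps the MSE $e$ to at most $(1-1/\kappa)^2e+C(1+e)/H$.

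For $H$ above a constant, this is at most $(1-1/\kappa)e+C/H$, so the final MSE is at most $C/H$. For smaller $H$, skip these steps, since then $R^2\le C/H$. Now apply Lemma 3 with $T\ge t-CH\ell_H\ge t/2$. None of these constants involves $d$. ∎

### C. Proof of Theorem 2

We draw a random problem whose optimum lies in a hidden ball of radius $R/\sqrt H$. We show that each head queries this ball only $\mathcal O(H)$ times, in expectation, before iteration $t_H$. Only queries inside the ball carry information about the position of the optimum within it.

Translate so that $x^{(0)}=0$, and label the heads so that heads 1 and 2 are $\Delta$ hops apart. Put $\gamma=(L-\mu)/2$ and $\mu_0=\mu+\gamma$.

**Step 1: Nested balls.** Choose $\beta>0$ with $be^{-\beta(b-1)}\le1/4$. Let $m\ge0$ be the largest integer with $\beta(b^m-1)\le\frac12\log H$. Then

$$
m\ge\log_b\ell_H-C.\tag{14}
$$

For $0\le j\le m$, define

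$$
\varrho_j=\frac R{\sqrt H}\,b^{-(m-j)}\exp\big(\beta(b^{m-j}-1)\big).
$$

Thus $\varrho_0\le R$, $\varrho_m=R/\sqrt H$, and

$$
\varrho_j/\varrho_{j-1}=b\exp\big(-\beta(b-1)b^{m-j}\big)\le1/4.
$$

Let $\delta\le1/8$ be a small positive constant. For $1\le j\le m$, draw *shares* $a_{1,j}$ and $a_{2,j}$ uniformly from $B(0,\delta\varrho_{j-1})$, all independently. Set

$$
c_0=0,\qquad c_j=c_{j-1}+a_{1,j}+a_{2,j},\qquad B_j=B(c_j,\varrho_j).
$$

Then $B_j\subset B(c_{j-1},\varrho_{j-1}/2)$. Given all shares except one of level $j$, a fixed point lies in $B_j$ with probability at most

$$
\omega_j=\big(\varrho_j/(\delta\varrho_{j-1})\big)^d.
$$

Because $d(b-1)=2$, we have $H\varrho_j^2\omega_j=R^2e^{-2\beta}(b/\delta)^d\,b^{-2(m-j)}$. Also $H\varrho_j^2\ge R^2$. Hence

$$
\omega_j+H\varrho_j^2\omega_j\le Cb^{-2(m-j)}.\tag{15}
$$

**Step 2: The losses.** Fix a smooth function $\chi$ that equals 1 on $B(0,1/2)$ and vanishes outside $B(0,1)$. Put $a_{k,i}=0$ for $k>2$, and define the truncated losses

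$$
F_k^{[j]}(x)=\frac{\mu_0}2\|x\|^2-\frac{\mu_0}{p_k}\sum_{i=1}^j\langle a_{k,i},x-c_{i-1}\rangle\,\chi\Big(\frac{x-c_{i-1}}{\varrho_{i-1}}\Big).
$$

The Hessian of the $i$-th perturbation vanishes outside the shell $B_{i-1}\setminus B(c_{i-1},\varrho_{i-1}/2)$. Its norm is at most $\delta$ times a constant that depends only on $\chi$, $\mu_0$ and $p_k$. Choose $\delta$ so that this norm is at most $\gamma$. On $B_m$ all the cutoffs equal 1, so there

$$
\sum_kp_k\nabla F_k^{[m]}(x)=\mu_0(x-c_m).
$$

Next, fix a smooth $\varphi$ with $\|\nabla^2\varphi\|\le1$, such that $\nabla\varphi(y)=-y$ for $\|y\|\le1/8$ and $\nabla\varphi(y)=0$ for $\|y\|\ge1/2$. To construct it, take the radial function with radial derivative $-\min\{r,(3/8-r)_+\}$ and convolve it with a symmetric mollifier of radius $1/16$.

Let $w_k=p_k/(I_kV)$, so that

$$
\sum_kp_kw_k=1,\qquad\sum_kw_k^2I_k=1/V.\tag{16}
$$

Independently of the shares, draw $\vartheta\in[-\rho,\rho]^d$ with independent coordinates of density $\rho^{-1}\cos^2(\pi y/(2\rho))$. Here $\rho=\delta'\varrho_m$, where the constant $\delta'>0$ is small enough that $\|w_k\vartheta\|$ and $\|\gamma\vartheta/\mu\|$ never exceed $\varrho_m/16$. Give every device in cluster $k$ the loss

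$$
F_k(x)=F_k^{[m]}(x)+\gamma\varrho_m^2\,\varphi\Big(\frac{x-c_m-w_k\vartheta}{\varrho_m}\Big).
$$

The gradient of the last term vanishes outside $B_m$, and its Hessian has norm at most $\gamma$. The shells and $B_m$ are pairwise disjoint. Consequently, all eigenvalues of $\nabla^2F_k$ lie in $[\mu_0-\gamma,\mu_0+\gamma]=[\mu,L]$.

On $B(c_m,\varrho_m/16)$, (16) gives $\nabla f(x)=\mu(x-c_m)+\gamma\vartheta$. Therefore

$$
x^*=c_m-\gamma\vartheta/\mu\in B_0,\tag{17}
$$

and Assumption 1 holds. Given the levels, let the errors be independent with $\xi_k^{(s)}\sim\mathcal N(0,(S_k^{(s)}/d)\,\mathrm{Id})$. Then Assumption 2 holds with $\psi\equiv1$.

**Step 3: Early queries miss $B_m$.** Let epoch $j$ consist of the iterations $(j-1)\Delta H<s\le j\Delta H$. Let $\mathbb P$ be the joint law of the problem and the run of the protocol. Let $\mathbb Q$ be the corresponding law when, in each epoch $j<m$, queries are answered using $F_k^{[j]}$ in place of $F_k$.

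Under $\mathbb Q$, fix all sources of randomness except $a_{2,j}$. No observation before epoch $j$ depends on $a_{2,j}$. During epoch $j$, it enters only the loss of head 2, and its influence travels at most one hop per exchange. The last query of the epoch is issued after only $\Delta-1$ of the epoch's exchanges. The queries of head 1 in this epoch therefore do not depend on $a_{2,j}$. The same holds with heads 1 and 2 interchanged. Moreover, no query in epoch $j$ depends on a share of level $j+1$.

For $s$ in epoch $j<m$, it follows that

$$
\mathbb Q(x_k^{(s)}\in B_j)\le\omega_j\quad(k\le2),\qquad\mathbb Q(x_k^{(s)}\in B_{j+1})\le\omega_{j+1}\quad(\text{all }k).\tag{18}
$$

The difference $\nabla F_k-\nabla F_k^{[j]}$ is $\gamma$-Lipschitz. For $k\le2$, it vanishes outside $B_j$ and hence has norm at most $\gamma\varrho_j$. For $k>2$, it vanishes outside $B_m\subset B_{j+1}$ and has norm at most $\gamma\varrho_{j+1}$.

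Write $\mathbb P_j$ and $\mathbb Q_j$ for the laws of the problem and the run through epoch $j$. Each level $S_k^{(s)}$ is independent of the problem and the current query. The chain rule for the Kullback–Leibler divergence, with (18) and (15), gives

$$
\begin{aligned}
\mathrm{KL}(\mathbb Q_j\|\mathbb P_j)&=\sum_{i\le j}\ \sum_{s\in\text{epoch }i}\ \sum_k\frac{dI_k}2\,\mathbb E_{\mathbb Q}\big\|(\nabla F_k-\nabla F_k^{[i]})(x_k^{(s)})\big\|^2\\
&\le C\sum_{i\le j}H\big(\varrho_i^2\omega_i+\varrho_{i+1}^2\omega_{i+1}\big)\le Cb^{-2(m-j)}.
\end{aligned}
$$

By Pinsker's inequality, every query in epoch $j<m$ satisfies

$$
\mathbb P(x_k^{(s)}\in B_m)\le\omega_{j+1}+\sqrt{\mathrm{KL}(\mathbb Q_j\|\mathbb P_j)/2}\le Cb^{-(m-j)}.
$$

Summing over these epochs gives at most $CH$. Bounding the probability by 1 in all later iterations and using (14), we obtain for every $k$

$$
\sum_{s\le t}\mathbb P(x_k^{(s)}\in B_m)\le\bar n:=(t-t_H)_++CH.\tag{19}
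$$

**Step 4: Estimating $\vartheta$.** We use the van Trees inequality [15] in the following form. Let a scalar parameter have a smooth prior density on an interval, vanishing at the endpoints, with Fisher information $\mathcal I_0$. Let the likelihood be smooth in the parameter, with a mean-zero score and with Fisher information whose prior mean is $\mathcal I$. Then every estimator has Bayes MSE at least $1/(\mathcal I+\mathcal I_0)$.

Apply this to a coordinate $\vartheta_l$, counting the shares and the other coordinates as part of the data. The prior has $\mathcal I_0=\pi^2/\rho^2\le CH$. The score is

$$
\sum_{s,k}\frac d{S_k^{(s)}}\big\langle\partial_{\vartheta_l}\nabla F_k(x_k^{(s)}),\,\xi_k^{(s)}\big\rangle .
$$

Its terms have mean zero and are orthogonal. Since $\|\nabla^2\varphi\|\le1$,

$$
\|\partial_{\vartheta_l}\nabla F_k(x)\|\le\gamma w_k\,\mathbf 1\{x\in B_m\}.
$$

By (19) and (16),

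$$
\mathcal I\le d\gamma^2\bar n\sum_kw_k^2I_k=\frac{d\gamma^2\bar n}V.
$$

Take $\hat\vartheta=\mu(c_m-\hat x)/\gamma$. Summing over the $d$ coordinates and using (17) gives

$$
\mathbb E\|\hat x-x^*\|^2=\frac{\gamma^2}{\mu^2}\,\mathbb E\|\hat\vartheta-\vartheta\|^2\ge\frac{\gamma^2}{\mu^2}\cdot\frac{d}{d\gamma^2\bar n/V+CH}\ge\frac V{\mu^2(\bar n+CH)}.
$$

The left side is an average over problems that satisfy both assumptions. At least one of them therefore satisfies (8). ∎

## VI. Conclusions

We determined the minimax MSE of clustered OTA learning in fixed dimension. Its leading term is $V/(\mu^2t)$, where $V$ is built from the harmonic means of the cluster noise levels and remains finite under Rayleigh fading. Restricting the backhaul to one exchange every $H$ iterations costs $\Delta H\log\log H/\log(1+2/d)$ iterations. This count is exact up to $\mathcal O(H)$ in the setting of [1], and up to $\mathcal O(H+\log t)$ in general. The converse covers all processing at the heads under the stated noise model, but not a redesign of the device transmitters. The exact trade-off when the dimension grows with $t$, or when every backhaul message is limited in bits, remains open.
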